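# A Short Proof of a Corrected Generalization Bound for Temporal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gahtan and Bronstein state a generalization bound of order $\sqrt{D\log(2p)/B}$ for norm-controlled Temporal Convolutional Networks (TCNs) of depth $D$ and kernel size $p$, evaluated on $B$ anchors of a $\beta$-mixing sequence. We show that the bound is false in its stated generality, and we give a short proof of a corrected one for the same class under the same hypotheses. The corrected rate is $\sqrt{\Lambda(D+\log n)/B}$. Here $n$ is the output dimension, and $\Lambda$ is the average number of paths from an input position to the output. The proof is one moment recursion, summed over the kernel by Minkowski's inequality. It recovers the original inequality, constant included, whenever paths do not overlap and $n\le16^D$. Lower bounds show that neither $\sqrt\Lambda$ nor $\sqrt{\log n}$ can be removed.

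## 1 Introduction

TCNs [2, 3] are usually trained on overlapping windows of one time series. A guarantee for them must therefore handle both the dependence in the data and the capacity of the architecture. The main theorem of Gahtan and Bronstein [1, Theorem 4.4] addresses both. In the notation of Section 3, it asserts that with probability at least $1-\delta-(B-1)\beta(d+1)$,

$$
\Delta:=\sup_{f\in\mathcal F_{D,p,R}}\bigl|\mathcal L(f)-\widehat{\mathcal L}^{\rm anc}_B(f)\bigr|
\le C'LRB_x\sqrt{\frac{D\log(2p)}{B}}+3\sqrt{\frac{\log(2/\delta)}{2B}},
\tag{1}
$$

where $C'\le 8\sqrt2$. Two gaps prevent a proof.

Gap 1: Overlapping kernels amplify the signal. The proof in [1] uses $\|W*x\|_F\le\|W\|_{2,1}\|x\|_F$, in Step 1 of the proof of its Lemma 4.3. The filter $(1/p,\dots,1/p)$ violates this, since it has norm $p^{-1/2}$ and preserves constant signals. A remark following that proof itself notes the large operator norm of the uniform kernel. The missing factor $\sqrt p$ compounds across layers.

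Gap 2: Vector outputs add complexity. The predictors take values in $\mathbb R^n$, but the loss is removed by a contraction inequality for scalar classes. For general Lipschitz losses, a dependence on $n$ is unavoidable.

Our approach: peel in moments. We apply the peeling argument of [6, 7] to the $L^k$ norm of a squared Rademacher supremum. Cauchy–Schwarz bounds each layer by a sum over kernel positions, and the $L^k$ norm passes through that sum. Each layer also costs a factor $2^{1/k}$, so for $k\ge D$ these factors multiply to at most $2$.

The paper has three results:

1. **A corrected bound with a short proof.** Theorem 4.4 covers the whole class considered in [1]. Its capacity estimate needs no covering numbers, entropy integral, exponential moments or union bound over positions.
2. **The original inequality in an explicit range.** Corollary 4.5 proves (1) as printed whenever $\Lambda(D+\lceil\log_2n\rceil)\le8D\log(2p)$.
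3. **Counterexamples to the unrestricted statement.** We do not prove (1) in full generality, because it is false for every constant $C'$. It fails for squared loss, and it also fails for scalar i.i.d. series with a suitable Lipschitz loss.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the upper bound, Section 5 the lower bounds, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Related Work

**Dependent data.** The reduction of a $\beta$-mixing sample to an independent one by blocking is classical; see Yu [4] and, for Rademacher bounds, Mohri and Rostamizadeh [5]. We use the anchor version from [1]. That part of their argument is correct, and we reprove it for completeness.

**Peeling under norm control.** Neyshabur, Tomioka and Srebro [6] peel group-norm-constrained networks by reducing each layer to one unit, and treat the linear base case with Khintchine's inequality. Golowich, Rakhlin and Shamir [7] perform the contraction inside a convex increasing function. Choosing an exponential, they reduce the depth factor from $2^D$ to $\sqrt D$. Our one-layer step is their argument with a power in place of the exponential.

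**Convolutional networks.** Ledent et al. [9] bound the capacity of multi-class convolutional networks through covering numbers. Vardi, Shamir and Srebro [10] study the effect of patch overlap with one hidden layer. The closest result is due to Galanti, Xu, Galanti and Poggio [8, Proposition 3.1]. For scalar outputs and a sample $x^1,\dots,x^B$, it bounds the empirical Rademacher complexity by

$$
\frac RB\Bigl(1+\sqrt{2D\log(2p)}\Bigr)\Bigl(p^D\max_t\sum_i\|x^i[t]\|^2\Bigr)^{1/2}.
$$

Thus a valid upper bound containing $p^{D/2}$ is already known. What we add to the method is the use of moments and Minkowski's inequality. This dispenses with the maximum over positions and with the sub-Gaussian estimate that ends the exponential argument. It also removes $\log p$ and leaves a sum over paths, whose expectation is immediate from stationarity.

## 3 Preliminaries

**Data and risks.** Let $(z_t)$ be a strictly stationary series in $\mathbb R^n$. An example $Z_t=(x_t,y_t)$ consists of the window $x_t=(z_{t-q+1},\dots,z_t)$ and the target $y_t=z_{t+1}$. We observe $Z_1,\dots,Z_m$ and write $\mu$ for their common law. For a spacing $d\ge1$, let $B=\lfloor m/(d+1)\rfloor\ge1$. The anchors are $A_j=Z_{1+(j-1)(d+1)}$ for $1\le j\le B$. The risk $\mathcal L(f)$ is the mean of $\ell(f(x),y)$ under $\mu$, and $\widehat{\mathcal L}^{\rm anc}_B(f)$ is its average over the anchors.

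**Mixing.** With $\|P-Q\|_{\rm TV}=\sup_E|P(E)-Q(E)|$, set

$$
\beta(k)=\sup_t\,\mathbb E\,\bigl\|\mathrm{Law}\bigl((Z_s)_{s\ge t+k}\mid (Z_s)_{s\le t}\bigr)-\mathrm{Law}\bigl((Z_s)_{s\ge t+k}\bigr)\bigr\|_{\rm TV}.
$$

The hypotheses of [1] include exponential mixing, $\beta(k)\le C_0e^{-c_0k}$, and bounded targets. Our counterexamples satisfy both, while the upper bound needs neither.

**Model class.** Let $x[t]$ be row $t$ of a window, and let $\|\cdot\|$ be the Euclidean norm. Fix any hidden widths and integer dilations $r_1,\dots,r_D\ge1$. The convolutions defined in [1] have $r_l=1$. Put $h^{(0)}(x)=x$ and, for $1\le t\le q$,

$$
h^{(l)}_j(x)[t]=\sigma_l\Bigl(\sum_{s=0}^{p-1}\bigl\langle W^{(l)}_{j,:,s},\,h^{(l-1)}(x)[t-sr_l]\bigr\rangle\Bigr).
$$

All feature maps vanish at positions $t\le0$. Each $\sigma_l$ is the ReLU, except that $\sigma_D$ may be the identity. The output is $g_W(x)=h^{(D)}(x)[q]\in\mathbb R^n$; Remark 5.3 discusses this choice of readout.

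Write $\|W^{(l)}\|_{2,1}=\sum_j\|W^{(l)}_{j,:,:}\|_F$, and let $\mathrm{clip}$ be the projection onto the centered ball of radius $B_f$. The class is

$$
\mathcal F_{D,p,R}=\Bigl\{\mathrm{clip}\circ g_W:\ \prod_{l=1}^D\|W^{(l)}\|_{2,1}\le R\Bigr\}.
$$

Call $W$ *normalized* if $\|W^{(l)}\|_{2,1}\le1$ for all $l$. By positive homogeneity, the class consists of the maps $\mathrm{clip}(Rg_W)$ with $W$ normalized. In particular, it does not matter how $R$ is divided into layer budgets.

**Assumption 3.1 (Bounded inputs and Lipschitz loss).** Almost surely $\|x_t\|_F\le B_x$. For each possible target $y$, the function $\ell(\cdot,y)$ is $[0,1]$-valued and $L$-Lipschitz on the ball of radius $B_f$.

**Paths and overlap.** A choice of taps $\pi\in\{0,\dots,p-1\}^D$ links the output to the input position $t(\pi)=q-\sum_l\pi_lr_l$. Define

$$
\mathcal P=\{\pi:\ t(\pi)\ge1\},\qquad \Lambda=|\mathcal P|/q .
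$$

The window *covers the receptive field* if $q\ge1+(p-1)\sum_lr_l$, and then $\Lambda=p^D/q$. Paths *do not overlap* if the positions $t(\pi)$ are distinct, and then $\Lambda\le1$. This happens for $r_l=p^{l-1}$, which for $p=2$ is the dilation pattern of one WaveNet block [3].

**Standard tools.** Let $\varepsilon_i$ and $\varepsilon_{ij}$ be independent uniform signs. For a real-valued class $\mathcal G$, put $\mathfrak R_B(\mathcal G)=\frac1B\mathbb E\sup_{g\in\mathcal G}\sum_{i\le B}\varepsilon_ig(Z^i)$, where the $Z^i$ are i.i.d. with law $\mu$. We quote three general facts, none of which concerns networks.

- **(F1) Uniform convergence** [12, Theorem 3.3]. If $\mathcal G$ is $[0,1]$-valued, then with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$\mathbb Eg-\frac1B\sum_ig(Z^i)\le2\mathfrak R_B(\mathcal G)+\sqrt{\frac{\log(1/\delta)}{2B}}.$$
- **(F2) Contraction** [13, (4.20)]. Let $U\subset\mathbb R^B$ be bounded, let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, and let $\Phi$ be convex and nondecreasing. With $\sigma$ applied coordinatewise,
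$$\mathbb E\,\Phi\Bigl(\sup_{u\in U}\langle\varepsilon,\sigma(u)\rangle\Bigr)\le\mathbb E\,\Phi\Bigl(\sup_{u\in U}\langle\varepsilon,u\rangle\Bigr).$$
- **(F3) Vector contraction** [11, (1)]. For a class of $\mathbb R^n$-valued maps $g$, points $x^i$, and $K$-Lipschitz functions $\varphi_i:\mathbb R^n\to\mathbb R$,
$$\mathbb E\sup_g\sum_i\varepsilon_i\varphi_i(g(x^i))\le\sqrt2K\,\mathbb E\sup_g\sum_{i,j}\varepsilon_{ij}g_j(x^i).$$

All suprema over networks are measurable, by continuity in the weights.

## 4 Overlap-Aware Generalization under $\beta$-Mixing

### 4.1 Coupling the anchors

**Lemma 4.1 (Anchors are nearly independent).**

$$\|\mathrm{Law}(A_1,\dots,A_B)-\mu^{\otimes B}\|_{\rm TV}\le(B-1)\beta(d+1).$$

**Proof sketch (details in Appendix A.1).** Making one anchor independent of its predecessors costs at most $\beta(d+1)$.

### 4.2 Reduction to independent samples

**Theorem 4.2 (Generic anchor bound).** For a predictor class $\mathcal F$ and a $[0,1]$-valued loss, with probability at least $1-\delta-(B-1)\beta(d+1)$,

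$$
\sup_{f\in\mathcal F}\bigl|\mathcal L(f)-\widehat{\mathcal L}^{\rm anc}_B(f)\bigr|\le2\mathfrak R_B(\ell\circ\mathcal F)+\sqrt{\frac{\log(2/\delta)}{2B}}.
$$

**Proof sketch (details in Appendix A.2).** Apply (F1) to both tails and transfer the event by Lemma 4.1.

### 4.3 Causal TCNs: the moment recursion

Fix windows $x^1,\dots,x^B$. Let $\|X\|_{L^k}=(\mathbb E_\varepsilon|X|^k)^{1/k}$, and define

$$
Q_l(t)=\sup_{W\text{ normalized}}\Bigl\|\sum_{i=1}^B\varepsilon_i\,h^{(l)}(x^i)[t]\Bigr\|^2,
\qquad
V=\sum_{\pi\in\mathcal P}\sum_{i=1}^B\|x^i[t(\pi)]\|^2 .
$$

**Lemma 4.3 (Moment peeling).** For every integer $k\ge1$, we have $\|Q_D(q)\|_{L^k}\le2^{D/k}\,k\,V$.

**Proof sketch (details in Appendix A.3).** Contraction, Cauchy–Schwarz and Minkowski give

$$
\|Q_l(t)\|_{L^k}\le2^{1/k}\sum_{s=0}^{p-1}\|Q_{l-1}(t-sr_l)\|_{L^k}.
\tag{2}
$$

Iterating leaves one input term per path, and Khintchine's inequality bounds each term.

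### 4.4 Main bound

**Theorem 4.4 (Corrected TCN bound).** Under Assumption 3.1, for every $\delta\in(0,1)$, with probability at least $1-\delta-(B-1)\beta(d+1)$,

$$
\Delta\le4LRB_x\sqrt{\frac{\Lambda\,(D+\lceil\log_2n\rceil)}{B}}+\sqrt{\frac{\log(2/\delta)}{2B}}.
\tag{3}
$$

**Proof sketch (details in Appendix A.4).** After (F3), the $\ell_{2,1}$ constraint turns the sum over outputs into a maximum. Lemma 4.3 with $k=D+\lceil\log_2n\rceil$ bounds that maximum, and stationarity gives $\mathbb EV\le B\Lambda B_x^2$.

**Corollary 4.5 (Recovering the original inequality).** Under Assumption 3.1, inequality (1) holds with $C'=8\sqrt2$ and its stated probability whenever

$$\Lambda(D+\lceil\log_2n\rceil)\le8D\log(2p).$$

This includes non-overlapping paths with $n\le16^D$, and scalar series with $\Lambda\le8\log(2p)$.

*Proof.* Compare (3) with (1), using $(8\sqrt2)^2/4^2=8$. In the non-overlapping case, the left side of the condition is at most $5D<8D\log2$. ∎

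**Remark 4.6 (Choice of spacing).** Under exponential mixing, the choice $d=\lceil(\log m)/c_0\rceil$ from [1] gives $(B-1)\beta(d+1)\le C_0/(d+1)$ and $B=\Theta(m/\log m)$. Their rate $O(\sqrt{\log m/m})$ for each fixed architecture therefore survives the correction.

## 5 Counterexamples and Lower Bounds

Both constructions use the standard device of choosing a predictor that detects symbols absent from the sample.

### 5.1 The overlap factor is necessary

**Proposition 5.1 (Squared loss).** Fix $D,p,q$ and dilations such that the window covers the receptive field. Fix $B,d\ge1$ and let $m=B(d+1)$. There are a budget $R$ and a bounded, exponentially mixing series in dimension $n=2B+1$ such that, for the normalized squared loss, with probability at least $9/10$,

$$
\Delta>\frac19=\frac19\,LRB_x\sqrt{\frac\Lambda B}.
$$

The proof is in Appendix A.5. In this example the first term of (3) is attained up to a factor $O(\sqrt{D+\log n})$.

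**A numerical instance.** Take undilated convolutions with $p=3$ and $q=32$, the values used in the synthetic experiments of [1], and let $D=15$. Then $\Lambda=3^{15}/32$, and the first term of (1) is at most $8\sqrt2\sqrt{15\log 6/\Lambda}<0.088$. For $B=10^5$ and $\delta=0.1$, the second term is below $0.012$. Choose $d$ with $(B-1)\beta(d+1)\le0.1$. Then (1) asserts that $\Delta<0.1$ with probability at least $0.8$, contradicting Proposition 5.1.

### 5.2 Failure on independent observations

**Proposition 5.2 (Each gap alone refutes the bound).** Fix any $C'>0$, and take $\delta=1/2$ and $d=q$. In each case below, there are $B$, $R$, a bounded i.i.d. series and a $4$-Lipschitz loss with values in $[0,1]$ such that $\beta(d+1)=0$ and (1) fails with probability one.

- **(a)** The series is scalar, the window covers the receptive field, and $\Lambda\ge K D\log(2p)$, where $K$ depends only on $C'$.
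- **(b)** $D=p=q=1$ and $n=4^B$, with $B$ large. Here $LRB_x=8$ and $\Delta\ge\sqrt{\log_2n/(8B)}$.

The proof is in Appendix A.6. For each $p\ge2$, case (a) contains all sufficiently deep undilated networks with $q=D(p-1)+1$.

**Remark 5.3 (Other readouts).** The paper [1] does not specify how the last feature map becomes a prediction. We use the last position, as is usual in forecasting. Case (b) has only one position. For the undilated networks just described, case (a) also holds with temporal averaging (Appendix A.6).

## 6 Conclusion

Recursion (2) carries the whole architectural analysis of norm-controlled TCNs. It proves the inequality of Gahtan and Bronstein when overlap and output dimension are moderate, and it supplies the missing factors otherwise.

**Limitations.** We do not determine whether $\sqrt D$ is necessary in (3). For scalar series and windows covering the receptive field, a factor of order $D$ separates the values of $\Lambda$ where (1) is proved from those where it is refuted. Like (1), our bound concerns the anchor risk of networks without biases, residual connections or normalization layers. We do not examine the empirical findings of [1].

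## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4.1

Let $P_j$ be the law of $(A_1,\dots,A_j)$. Condition on the process up to the time of $A_{j-1}$. The conditional law of $A_j$ is at expected total variation distance at most $\beta(d+1)$ from $\mu$. Applying this to the sections of a measurable set gives $\|P_j-P_{j-1}\otimes\mu\|_{\rm TV}\le\beta(d+1)$. Hence

$$
\|P_j-\mu^{\otimes j}\|_{\rm TV}\le\beta(d+1)+\|P_{j-1}-\mu^{\otimes(j-1)}\|_{\rm TV},
$$

and induction from $P_1=\mu$ finishes the proof. ∎

### A.2 Proof of Theorem 4.2

The classes $\ell\circ\mathcal F$ and $1-\ell\circ\mathcal F$ have the same Rademacher complexity. Applying (F1) to each with $\delta/2$ shows that the claimed inequality has probability at least $1-\delta$ under $\mu^{\otimes B}$. By Lemma 4.1, its probability for the anchors is smaller by at most $(B-1)\beta(d+1)$. ∎

### A.3 Proof of Lemma 4.3

**Step 1: One layer.** Inequality (2) is trivial for $t\le0$, so fix $l\ge1$ and $1\le t\le q$. Let $U\subset\mathbb R^B$ consist of the vectors with coordinates

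$$
u_i=\sum_{s=0}^{p-1}\bigl\langle w_s,\,h^{(l-1)}(x^i)[t-sr_l]\bigr\rangle,
$$

where $\sum_s\|w_s\|^2\le1$ and the lower layers are normalized. This set is bounded and contains $0$. Put $G(\varepsilon)=\sup_{u\in U}\langle\varepsilon,\sigma_l(u)\rangle\ge0$.

By homogeneity, the values of channel $j$ of layer $l$ at position $t$ on the sample form a vector $a_j\sigma_l(u^j)$, with $u^j\in U$ and $a_j=\|W^{(l)}_{j,:,:}\|_F$. Since $\sum_ja_j^2\le1$,

$$
Q_l(t)\le\sup_{u\in U}\langle\varepsilon,\sigma_l(u)\rangle^2=\max\{G(\varepsilon),G(-\varepsilon)\}^2 .
$$

Therefore

$$
\mathbb E\,Q_l(t)^k
\le2\,\mathbb E\,G(\varepsilon)^{2k}
\le2\,\mathbb E\Bigl(\sup_{u\in U}\langle\varepsilon,u\rangle\Bigr)^{2k}
\le2\,\mathbb E\Bigl(\sum_{s=0}^{p-1}Q_{l-1}(t-sr_l)\Bigr)^{k}.
$$

The first inequality uses the symmetry of $\varepsilon$. The second is (F2) with $\Phi(v)=\max\{v,0\}^{2k}$. The third is Cauchy–Schwarz in $(w_0,\dots,w_{p-1})$. Taking $k$-th roots and applying Minkowski's inequality gives (2).

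**Step 2: The input.** For $c\in\mathbb R^B$, Khintchine's inequality reads

$$
\mathbb E\langle\varepsilon,c\rangle^{2k}\le1\cdot3\cdots(2k-1)\,\|c\|^{2k}\le k^k\|c\|^{2k}.
$$

The first bound follows by expanding and comparing each term with its standard Gaussian counterpart, and the second is AM–GM. Minkowski's inequality over the input channels now gives $\|Q_0(t)\|_{L^k}\le k\sum_i\|x^i[t]\|^2$.

Iterating (2), and using $Q_0(t)=0$ for $t\le0$, we obtain

$$
\|Q_D(q)\|_{L^k}\le2^{D/k}\sum_{\pi\in\mathcal P}\|Q_0(t(\pi))\|_{L^k}\le2^{D/k}kV. \qquad ∎
$$

### A.4 Proof of Theorem 4.4

Set $k=D+\lceil\log_2n\rceil$, so that $n2^D\le2^k$. Condition on an i.i.d. sample $(x^i,y^i)_{i\le B}$ from $\mu$. Let $Q^{(j)}$ denote $Q_D(q)$ computed with the signs $(\varepsilon_{ij})_{i\le B}$.

Take a normalized $W$ whose last-layer filters have norms $a_1,\dots,a_n$. If $a_j>0$, keeping only filter $j$ in that layer and dividing it by $a_j$ gives another normalized network. Hence $\sum_i\varepsilon_{ij}\,g_{W,j}(x^i)\le a_j\sqrt{Q^{(j)}}$, which also holds when $a_j=0$. Since $\sum_ja_j\le1$, Jensen's inequality and Lemma 4.3 give

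$$
\mathbb E_\varepsilon\sup_W\sum_{i,j}\varepsilon_{ij}\,g_{W,j}(x^i)
\le\mathbb E_\varepsilon\max_j\sqrt{Q^{(j)}}
\le\bigl(n\,\mathbb E_\varepsilon Q_D(q)^k\bigr)^{1/(2k)}
\le(n2^D)^{1/(2k)}\sqrt{kV}\le\sqrt{2kV}.
$$

By stationarity, all $q$ rows of a window have the same second moment, which is therefore at most $B_x^2/q$. Thus $\mathbb EV\le B\Lambda B_x^2$.

Projection onto a ball is $1$-Lipschitz, so $v\mapsto\ell(\mathrm{clip}(Rv),y^i)$ is $LR$-Lipschitz on $\mathbb R^n$. By (F3) and Jensen's inequality,

$$
\mathfrak R_B(\ell\circ\mathcal F_{D,p,R})\le\frac{\sqrt2LR}{B}\sqrt{2k\,\mathbb EV}\le2LRB_x\sqrt{\frac{\Lambda k}{B}}.
$$

Substituting into Theorem 4.2 proves (3). ∎

### A.5 Proof of Proposition 5.1

**Averaging networks.** Let $v,w\in\mathbb R^n$ have nonnegative entries. Use one channel in each hidden layer. Let every tap be $w^\top/p$ in the first layer, $1/p$ in the middle layers, and $v/p$ in the last. If $D=1$, let every tap be $vw^\top/p$. On nonnegative inputs every ReLU acts as the identity. When the window covers the receptive field, it follows that

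$$
g_W(x)=v\cdot p^{-D}\sum_{\pi\in\mathcal P}\langle w,x[t(\pi)]\rangle,
\qquad
\prod_l\|W^{(l)}\|_{2,1}=\|v\|_1\|w\|\,p^{-D/2}.
\tag{4}
$$

**The series.** Let $n=2B+1$ and $\theta=1/(10Bq)$. Consider the stationary chain on the basis vectors $e_1,\dots,e_{2B}$ that, at each step, redraws its state uniformly with probability $\theta$ and otherwise keeps it. After a redraw, the future is independent of the past. Hence $\beta(k)\le(1-\theta)^{k-q}$ for all $k\ge0$.

Take $B_x=\sqrt q$, $B_f=1$ and $\ell(\hat y,y)=\|\hat y-y\|^2/4$, so that $L=1$. With $R=\sqrt B\,p^{-D/2}$ we have $LRB_x\sqrt{\Lambda/B}=1$.

**The gap.** Each anchor spans $q$ transitions. With probability at least $1-Bq\theta=9/10$, no anchor contains a redraw. On that event, some set $T$ of $B$ states appears in no anchor.

Use (4) with $w=\sum_{e\in T}e$ and $v=e_n$. The norm product is $R$. The output is $\gamma(x)e_n$ with $0\le\gamma(x)\le1$, so it is not clipped. Every target is a unit vector orthogonal to $e_n$, so the loss equals $(1+\gamma(x)^2)/4$.

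On every anchor, $\gamma=0$. Under $\mu$, the window is constant with value in $T$ with probability at least $(1-q\theta)/2\ge9/20$, and then $\gamma=1$. Hence $\Delta\ge9/80>1/9$. ∎

### A.6 Proof of Proposition 5.2

**Common construction.** Let $J=4^B$ and $m=B(q+1)$. Choose a set $\Omega$ of $2B$ points on the segment $\{ae_1:1\le a\le1+1/(4J)\}$, and list its subsets as $T_1,\dots,T_J$. Let the $z_t$ be i.i.d. uniform on $\Omega$. Then $\beta(k)=0$ for $k>q$. Take $B_x=2\sqrt q$ and $B_f=J+1$.

In case (a), put $v_j=j\in\mathbb R$ and $R=Jp^{-D/2}$. In case (b), put $v_j=e_j\in\mathbb R^J$ and $R=1$. In both cases the $v_j$ are at mutual distance at least $1$. Define

$$
\ell(\hat y,y)=\max_{j\le J}\ \mathbf 1\{y\in T_j\}\,\psi(\|\hat y-v_j\|),
\qquad
\psi(r)=\min\{1,\max\{0,2-4r\}\}.
$$

This loss takes values in $[0,1]$ and is $4$-Lipschitz in $\hat y$.

The network (4) with $w=e_1$ and $v=v_j$ lies in the class. Its output is $av_j$ for some $a\in[1,1+1/(4J)]$. That point is not clipped, lies within $1/4$ of $v_j$, and lies at least $3/4$ from every other $v_i$. The loss of this network is therefore $\mathbf 1\{y\in T_j\}$.

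Given any sample, let $T_j$ be the set of points of $\Omega$ that are not anchor targets. The corresponding network has anchor risk $0$ and population risk at least $1/2$. Thus $\Delta\ge1/2$ always.

**Case (a).** Take $B=200$. The second term of (1) is below $1/4$. The first equals

$$
\frac{8C'J}{\sqrt B}\sqrt{\frac{D\log(2p)}{\Lambda}},
$$

which is at most $1/4$ for $K=(32C'J)^2/B$. So (1) fails.

**Case (b).** The right side of (1) tends to $0$ as $B\to\infty$, while $\Delta\ge1/2=\sqrt{\log_2n/(8B)}$. ∎

**Temporal averaging (Remark 5.3).** In case (a), suppose the last feature map is averaged over its $q$ positions. For $v=w=1$, the output is then a nonnegative combination of the window entries with total weight $c\in[1/q,1]$. Using $v=j/c$ gives the same losses as above and multiplies $R$ by at most $q$. For fixed $p\ge2$ and $q=D(p-1)+1$, the first term of (1) still tends to $0$ as $D\to\infty$, so (1) still fails.
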